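# Constant noise correlations cannot harm a pair of binary neurons once they exceed the square root of the signal correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise correlations that share the sign of signal correlations reduce information when they are weak, but may increase it when they are strong. For two neurons, Mahuas et al. placed the crossover at or below the signal correlation $\rho_{\rm s}$. Their result is exact for Gaussian responses and holds to second order for binary ones. We determine how much of it survives for two binary neurons with arbitrary tuning curves, without any expansion. No threshold proportional to $\rho_{\rm s}$ is valid for all such pairs. However, a stimulus-independent noise correlation $\rho_{\rm n}\ge\sqrt{\rho_{\rm s}}$ never reduces the mutual information, and the exponent $1/2$ is optimal. In this setting we find the exact worst-case boundary when the neurons have equal mean rates, and for all pairs when $\rho_{\rm n}\ge3/4$, where it is $\rho_{\rm n}=2\rho_{\rm s}/(1+\rho_{\rm s})$. If the noise correlation may vary with the stimulus and only its minimum is prescribed, the optimal exponent becomes $2/5$.

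## I. Introduction

Two sensory neurons can covary because they prefer similar stimuli, and because their responses to a fixed stimulus fluctuate together. These effects are measured by the signal correlation $\rho_{\rm s}$ and the noise correlation $\rho_{\rm n}$. According to the sign rule, noise correlations help coding when the two have opposite signs, and weak ones hinder it when the signs agree [1–3]. Hu et al. [4] proved this rule for several measures of coding accuracy, and showed that stronger correlations can help even when the signs agree.

Mahuas, Buffet, Marre, Ferrari and Mora [5] quantified how strong they need to be. They found that a pair gains information beyond

$$\rho_{\rm n}^*=\beta\rho_{\rm s},\qquad \beta\le1, \tag{1}$$

and observed such gains in the retina. They concluded that sufficiently strong correlations help unless $\rho_{\rm s}=1$. Equation 1 is exact when signal and noise are both Gaussian. For binary (spike or no spike) neurons it rests on a small-correlation expansion [6], supported by numerical examples.

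Some exact results on binary pairs are available. The effect of correlations splits into two interpretable terms [7], and the correlations that minimize information can be characterized through odds ratios [8]. Stimulus-dependent correlations have also been studied through the Fisher information [9,10]. To our knowledge, none of this work gives a value of $\rho_{\rm n}$ that protects every binary pair with a given $\rho_{\rm s}>0$.

Here we give such values, and construct pairs showing how far they can be lowered. We first show that Eq. 1 can fail for sparse neurons by an unbounded factor. For constant noise correlations we replace it by a square-root law, which we sharpen to an exact boundary for equal mean rates or $\rho_{\rm n}\ge3/4$. We then show that stimulus dependence changes the exponent to $2/5$.

## II. Results

### Noise synergy of a binary pair

A stimulus $\theta$ is drawn from an arbitrary distribution. Two neurons respond with $r_1,r_2\in\{0,1\}$, and spike with probabilities $p(\theta)$ and $q(\theta)$. We assume that these lie strictly between 0 and 1 and that neither is constant, so that

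$$\rho_{\rm s}={\rm Corr}_\theta(p,q),\qquad \rho_{\rm n}(\theta)={\rm Corr}(r_1,r_2|\theta)$$

are defined. We consider positive noise correlations throughout. As in [5], the noise synergy $\Delta I$ is the mutual information $I(\theta;r_1,r_2)$ minus its value for conditionally independent (shuffled) responses with the same tuning curves. Information is measured in nats.

The decomposition of Pola et al. [7] takes the form (see Methods)

$$\Delta I=\bar c\,(K+J-\ln\Omega). \tag{2}$$

Here $\bar c$ is the mean noise covariance. The quantity $\Omega$ is the odds ratio of the shuffled responses, and exceeds 1 exactly when $\rho_{\rm s}>0$. The terms $K\ge0$ and $J\ge0$ are gains carried by the concordant words $11,00$ and by the discordant words $10,01$. Our task is to find the smallest $\rho_{\rm s}$ for which $\ln\Omega$ can outweigh both.

### Sparse pairs lose information far above the linear threshold

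Consider three stimuli. Two have probability $0.03$ each and give $(p,q)=(0.2,0.01)$ and $(0.01,0.2)$. The third leaves both cells at the same negligible baseline. The signal correlation is $0.069$, and the largest constant noise correlation that these spike probabilities allow is $0.201$.

At that value $K=0.005$, $J=0.941$ and $\ln\Omega=1.132$, so $\Delta I<0$. Mutual information is convex in the conditional response distribution, which is affine in $\rho_{\rm n}$. Hence $\Delta I<0$ for all $0<\rho_{\rm n}\le0.201$. Every attainable positive constant correlation harms this pair, including values almost three times $\rho_{\rm s}$.

The expansion misses this because its real small parameters are the ratios of the noise covariance to the four shuffled word probabilities. When spikes are rare, some of these ratios are large even for small $\rho_{\rm n}$.

### The square-root law and the exact boundary

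To describe the worst case we need the function

$$h(a)=1+\frac{1-a}{a}\ln(1-a)=\sum_{l\ge1}\frac{a^l}{l(l+1)},\qquad 0<a\le1.$$

For $0<\rho<1$ and $\rho\le t\le1/\rho$, write $m=(t+1/t)/2$ and define

$$j(\rho,t)=h(\rho t)+h(\rho/t)-2h(\rho/m),$$

$$\lambda^*(\rho)=\inf_{1<t\le1/\rho}\frac{1-e^{-j(\rho,t)}}{m^2-1},\qquad S(\rho)=\frac{\lambda^*(\rho)}{2+\lambda^*(\rho)}. \tag{3}$$

**Theorem 1.** *Consider binary pairs with a stimulus-independent noise correlation $\rho_{\rm n}\in(0,1)$.*

*(a) If $\rho_{\rm s}\le\rho_{\rm n}^2$, then $\Delta I\ge0$.*

*(b) Suppose that the two neurons have equal mean spike probabilities, or that $\rho_{\rm n}\ge3/4$. If $\rho_{\rm s}\le S(\rho_{\rm n})$, then $\Delta I\ge0$.*

*(c) For every $s$ with $S(\rho_{\rm n})<s<1$, there is a pair with three stimuli, equal mean spike probabilities and $\rho_{\rm s}=s$ for which $\Delta I<0$.*

*The boundary satisfies $\rho^2\le S(\rho)\le\frac32\rho^2$, and*

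$$S(\rho)=\frac{\rho}{2-\rho}\ \text{ for }\rho\ge\tfrac34,\qquad \lim_{\rho\to0}\frac{S(\rho)}{\rho^2}=2\min_{0<a\le1}\frac{1-e^{-h(a)}}{a^2}. \tag{4}$$

Numerically, the limit in Eq. 4 is $1.253$. For weak signal correlations and equal mean rates, the worst-case threshold is therefore about $0.89\sqrt{\rho_{\rm s}}$, and no constant $\beta$ can make Eq. 1 valid for all pairs. For $\rho_{\rm s}\ge3/5$ the worst-case threshold over all pairs is exactly $2\rho_{\rm s}/(1+\rho_{\rm s})$.

The pairs in (c) have the form of the example above. Shared silence produces the loss $\ln\Omega$. The product $pq$ is the same for both active stimuli, which makes the gain $K$ vanish in the sparse limit. The parameter $t^2$ is the ratio of the two cells' rates during an active stimulus. Raising it lowers $\rho_{\rm s}$ but increases the gain $J$, and Eq. 3 is the best compromise. Under the hypotheses of (b), no richer ensemble and no choice of firing probabilities is worse.

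### Stimulus-dependent correlations change the exponent

Now let $\rho_{\rm n}(\theta)$ vary, and require only $\rho_{\rm n}(\theta)\ge\rho$ for all $\theta$. One might expect the constant $\rho$ to be the least favorable choice, since all others are stronger. This is false.

**Theorem 2.** *Consider binary pairs with $\rho_{\rm n}(\theta)\ge\rho$ for all $\theta$, where $0<\rho<1$.*

*(a) There is an absolute constant $c_0>0$ such that $\rho_{\rm s}\le c_0\rho^{5/2}$ implies $\Delta I\ge0$. For equal mean spike probabilities, $\rho_{\rm s}\le c_0\rho^2$ suffices.*

*(b) For every sufficiently small $\rho$, there is such a pair with four stimuli, $\rho_{\rm s}\le5\rho^{5/2}$ and $\Delta I<0$.*

The worst-case threshold is thus of order $\rho_{\rm s}^{2/5}$. Reaching it takes both stimulus dependence and unequal mean rates, since removing either restores the exponent $1/2$.

## III. Discussion

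Our results support a central idea of [5]: comparing the two correlation coefficients is enough to certify that a pair loses no information. The comparison required depends on the response model.

| Pair of neurons | Worst-case threshold as $\rho_{\rm s}\to0$ |
|---|---|
| Gaussian signal and noise [5] | $\rho_{\rm s}$ |
| Binary, constant $\rho_{\rm n}$, equal mean rates | $\approx0.89\,\rho_{\rm s}^{1/2}$ |
| Binary, constant $\rho_{\rm n}$ | between $\approx0.89\,\rho_{\rm s}^{1/2}$ and $\rho_{\rm s}^{1/2}$ |
| Binary, only $\min_\theta\rho_{\rm n}(\theta)$ prescribed | of order $\rho_{\rm s}^{2/5}$ |

The extremal pairs of Theorem 1 fire in isolated events separated by silence, a pattern seen in retinal ganglion cells [11]. This does not contradict the gains measured in [5], which were computed without the expansion. Our statements concern the sign of $\Delta I$ in the worst case, and the losses can be small: about $0.2\%$ in the three-stimulus example.

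Two quantities remain undetermined. For constant $\rho_{\rm n}<3/4$ and unequal mean rates, we have only placed the boundary between $\rho_{\rm n}^2$ and $S(\rho_{\rm n})$. We have also not optimized the constants in Theorem 2. Finally, the proofs use the fact that one covariance fixes the joint distribution of two binary cells with given rates. They do not cover spike counts or larger populations.

## IV. Methods

### Covariances and the exact noise synergy

Bars and brackets $\langle\cdot\rangle$ denote stimulus averages. The shuffled word probabilities are $P_{11}=pq$, $P_{10}=p(1-q)$, $P_{01}=(1-p)q$ and $P_{00}=(1-p)(1-q)$. Put

$$\sigma^2=P_{11}P_{00}=P_{10}P_{01}=\Big(\sum_{ij}1/P_{ij}\Big)^{-1},\qquad c=\rho_{\rm n}(\theta)\,\sigma.$$

The true word probabilities are $P_{ij}\pm c$, with the plus sign for $11$ and $00$. If $\rho_{\rm n}(\theta)\ge\rho$, then $\rho^2P_{10}P_{01}\le c^2\le c\min(P_{10},P_{01})$. It follows that

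$$\rho^2\max(P_{10},P_{01})\le c\le\min(P_{10},P_{01}),\qquad \rho^2\le p/q\le\rho^{-2}. \tag{5}$$

Let $V_1,V_2$ be the variances of $p,q$, and let $C$ be their covariance. Then

$$C=\bar P_{11}\bar P_{00}-\bar P_{10}\bar P_{01},\qquad \Omega=\frac{\bar P_{11}\bar P_{00}}{\bar P_{10}\bar P_{01}}.$$

When $\Omega\ge1$ we have

$$\sum_{ij}\frac1{\bar P_{ij}}=\frac{\bar P_{11}+\bar P_{00}}{\bar P_{11}\bar P_{00}}+\frac{\bar P_{10}+\bar P_{01}}{\bar P_{10}\bar P_{01}}\ge\frac1{\bar P_{11}\bar P_{00}}. \tag{6}$$

Define

$$\Gamma=\sum_{ij}\Big\langle(P_{ij}\pm c)\ln\frac{1\pm c/P_{ij}}{1\pm\bar c/\bar P_{ij}}\Big\rangle.$$

This is the stimulus-dependent correlational term of [7], which is also the decoding cost of Nirenberg and Latham [12]. Subtracting it from $I$ leaves $\sum_{ij}\langle(P_{ij}\pm c)\ln(P_{ij}/\bar P_{ij})\rangle$. Because $P_{11}P_{00}=P_{10}P_{01}$, this remainder is the shuffled information minus $\bar c\ln\Omega$. Thus $\Delta I=\Gamma-\bar c\ln\Omega$.

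Introduce the weighted average $\mathbb Ef=\langle cf\rangle/\bar c$, the variables $u=P_{11}/c$ and $v=P_{00}/c$, and the function $k(X)=(X+1)\ln(1+1/X)$. Then $\Gamma=\bar c(K+J)$, with

$$K=\mathbb E[k(u)+k(v)]-k(\mathbb Eu)-k(\mathbb Ev),$$

$$J=\mathbb E\Big[h\Big(\frac c{P_{10}}\Big)+h\Big(\frac c{P_{01}}\Big)\Big]-h\Big(\frac{\bar c}{\bar P_{10}}\Big)-h\Big(\frac{\bar c}{\bar P_{01}}\Big).$$

This is Eq. 2. Both terms are nonnegative by Jensen's inequality, since

$$k''(X)=\frac1{X^2(X+1)},\qquad \frac{d^2}{dX^2}h(1/X)=\frac1{X^2(X-1)}.$$

They are finite because $\Delta I$ is.

### Constant noise correlations

Write $\rho=\rho_{\rm n}$ and $t=\sqrt{P_{10}/P_{01}}\in[\rho,1/\rho]$. With $A=\mathbb Et$ and $B=\mathbb E(1/t)$, we have $A/B=\bar P_{10}/\bar P_{01}$ and

$$J=\mathbb E[h(\rho/t)+h(\rho t)]-h(\rho/A)-h(\rho/B).$$

*The boundary function.* The series

$$j(\rho,t)=\sum_{l\ge1}\frac{\rho^l\,(t^l+t^{-l}-2m^{-l})}{l(l+1)}$$

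has nonnegative terms, and its first term is $\rho(m^2-1)/m$. For $t\ge1$ we have $m\le t$, so $j\le h(\rho t)\le1$. The ratio in Eq. 3 is therefore at least $(1-1/e)\rho/t$, and $\lambda^*>0$.

Letting $t\to1$ in Eq. 3 gives $\lambda^*\le\rho/(1-\rho)$, that is, $S\le\rho/(2-\rho)$. Taking $t=1/\rho$ gives $\lambda^*\le4(1-1/e)\rho^2/(1-\rho^2)^2$. Hence

$$S\le\frac{1.265\rho^2}{1-0.735\rho^2+\rho^4}\le\frac32\rho^2.$$

For the limit in Eq. 4, put $a=\rho t$ and divide the ratio in Eq. 3 by $4\rho^2$. On $0.2\le a\le1$ the result converges uniformly to $(1-e^{-h(a)})/a^2$. For $a\le0.2$, both the result and this limiting function exceed $0.79$. That is more than the limiting value $1-1/e$ at $a=1$, which proves the formula.

*Extremal pairs.* Fix $1<t\le1/\rho$ and $0<\pi<1$. Take two stimuli of probability $\pi/2$ each, at which the odds of spiking of the two cells are $(\delta t,\delta/t)$ and $(\delta/t,\delta t)$. At the third stimulus let $p=q=\delta^2$. The constant correlation $\rho$ is attainable, and the mean rates are equal.

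Let $\delta\to0$. The third stimulus has weight $O(\delta)$ under $\mathbb E$, and there $k(u)=O(\ln(1/\delta))$. At the other two, $u=\delta/\rho$. At all three, $v\to\infty$ and $k(v)\to1$. Hence $K\to0$. We also have $J\to j(\rho,t)$ and $\Omega\to1/(\pi m^2)$, so

$$\frac{\Delta I}{\bar c}\to j(\rho,t)+\ln(\pi m^2),\qquad \rho_{\rm s}\to\frac{1-\pi m^2}{2(m^2-1)+1-\pi m^2}.$$

The first limit is negative on the connected parameter set $\pi m^2<e^{-j}$. On this set the second limit has infimum $S(\rho)$, approached as $\pi m^2\uparrow e^{-j}$. Its supremum is 1, approached as $t\to1$ and $\pi\to0$. The convergence is uniform along compact paths in the set. The intermediate value theorem along such a path, at small fixed $\delta$, proves Theorem 1(c).

*Control of the concordant words.* The following inequality lets us treat all firing probabilities at once.

**Lemma.** *Let $0<\lambda<4\rho^2/(1-\rho^2)^2$ and $n(\eta)=2\rho\sqrt{1+\eta/\lambda}$. Let $\eta\ge0$ be a random variable bounded by a constant less than 1. Put $w=1/u+1/v$, $\tilde w=1/\mathbb Eu+1/\mathbb Ev$ and $\tilde z=\tilde w+\mathbb En$. Then*

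$$\tilde z\;\mathbb E\,\frac{\eta}{w+n}\le1-e^{-K+\mathbb E\ln(1-\eta)}. \tag{7}$$

*Proof.* Set $\chi=e^{K-\mathbb E\ln(1-\eta)}$ and $N=\chi\tilde z$, and define $\eta_*$ by $n(\eta_*)=\mathbb En$. With $z=w+n(\eta)$, let

$$H(w,\eta)=\frac{N\eta}{z}+\frac{\chi\eta_*}{\tilde z}(n-\mathbb En)+\ln(1-\eta),\qquad \psi(w)=\max_{0\le\eta<1}H(w,\eta).$$

We will use $n'=2\rho^2/(\lambda n)$, $n''=-n'^2/n$ and $\eta n'\le n/2$.

We first bound $\psi(\tilde w)$. At $w=\tilde w$, both $\eta/z$ and $z$ increase with $\eta$, so $(\eta/z-\eta_*/\tilde z)(z-\tilde z)\ge0$. Expanding this product gives

$$H(\tilde w,\eta)\le\chi\eta+\ln(1-\eta)\le\chi-1-\ln\chi. \tag{8}$$

We next show that $\psi(1/u+1/v)-k(u)-k(v)$ is concave in $(u,v)$. We have

$$\partial_\eta^2\frac\eta z=\frac{n'}{z^2}\Big(-2+\frac{\eta n'}n+\frac{2\eta n'}z\Big)\le-\frac{n'}{2z^2},$$

and therefore $-H_{\eta\eta}\ge(1-\eta)^{-2}+Nn'/(2z^2)$. The maximizer is thus unique, and $\psi$ is continuously differentiable. Since $H_\eta(w,0)$ decreases with $w$, the maximizer is interior for $w<w_0$ and zero for $w\ge w_0$, for some $w_0\in[0,\infty]$.

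At an interior maximizer put $\nu=N(z-\eta n')/z^2$. Stationarity gives $\nu\le1/(1-\eta)$, and clearly $\nu\le N/z$. Hence

$$|H_{w\eta}|=\frac{N(z-2\eta n')}{z^3}\le\frac\nu z,\qquad -H_{\eta\eta}\ge\nu^2\Big(1+\frac{(1-\eta)n'}{2z}\Big).$$

We claim that $2n+(1-\eta)n'/2\ge1$. This is clear if $n\ge1/2$. Otherwise $\rho<1/4$, so $\lambda<4.56\rho^2$ and $\eta<\lambda/(16\rho^2)<0.285$. Then $(1-\eta)n'/2>1/(8n)$, and $2n+1/(8n)\ge1$. Since $z^2\ge w^2+2wn$, the claim yields

$$\psi''-H_{ww}=\frac{H_{w\eta}^2}{-H_{\eta\eta}}\le\frac1{z^2+z(1-\eta)n'/2}\le\frac1{w^2+w}.$$

For $w>w_0$ the left side is zero. In both regions $\psi'=H_w$.

Now move along a straight line in the $(u,v)$ plane, with dots denoting derivatives. The line meets $w=w_0$ at most twice. At fixed $\eta$ the function $1/(1/u+1/v+n)$ is concave, so $H_{ww}\dot w^2+H_w\ddot w\le0$. Therefore

$$\ddot\psi\le\frac{\dot w^2}{w^2+w}\le k''(u)\dot u^2+k''(v)\dot v^2.$$

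The last step is the Cauchy–Schwarz inequality, with $(u+1)/u^2+(v+1)/v^2\le w^2+w$. This proves concavity.

Jensen's inequality and Eq. 8 now give $\mathbb EH\le\mathbb E\psi\le K+\chi-1-\ln\chi$. By the definition of $\chi$, this is Eq. 7. ∎

*Reduction to the discordant words.* For $\lambda$ as in the Lemma, define

$$\Psi(A,B)=h(\rho/A)+h(\rho/B)+\ln\Big[1-\frac{\lambda(A-B)^2}{4AB}\Big].$$

The upper bound on $\lambda$ says exactly that the bracket is positive for $\rho^2\le A/B\le\rho^{-2}$. We show that the condition

$$\mathbb E\,\Psi(t,1/t)\ge\Psi(A,B) \tag{9}$$

gives the implication

$$\Delta I<0\ \Longrightarrow\ \rho_{\rm s}>\frac{\lambda}{2+\lambda}. \tag{10}$$

Suppose that $\Delta I<0$, so that $\Omega>e^{K+J}\ge1$. Take $\eta=\lambda(t-1/t)^2/4$. Then $n=c/P_{10}+c/P_{01}$ and $w+n=c/\sigma^2$, so

$$\frac\lambda4(p-q)^2=\eta\sigma^2=\frac{c\,\eta}{w+n}.$$

Jensen's inequality and Eq. 6 give $\tilde z\ge\bar c\sum_{ij}1/\bar P_{ij}\ge\bar c/(\bar P_{11}\bar P_{00})$. The Lemma therefore implies

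$$\frac\lambda4\langle(p-q)^2\rangle\le\bar P_{11}\bar P_{00}\big(1-e^{-K+\mathbb E\ln(1-\eta)}\big).$$

Using $\bar p-\bar q=\bar P_{10}-\bar P_{01}$, we obtain

$$\frac{C-\frac\lambda4{\rm Var}(p-q)}{\bar P_{10}\bar P_{01}}\ge\Omega\,e^{-K+\mathbb E\ln(1-\eta)}-\Big[1-\frac{\lambda(A-B)^2}{4AB}\Big].$$

The right side is positive by $\Omega>e^{K+J}$ and Eq. 9. Since ${\rm Var}(p-q)\ge2\sqrt{V_1V_2}-2C$, Eq. 10 follows. It remains to check Eq. 9 in three cases.

*Equal mean rates.* Take $\lambda=\lambda^*(\rho)$, which is admissible by the bounds above. Here $A=B=\mathbb Em$ and $\eta=\lambda(m^2-1)$. Convexity of $h(\rho/m)$ in $m$ gives $J\ge\mathbb Ej(\rho,t)$. Equation 3 and the symmetry $t\leftrightarrow1/t$ give $j(\rho,t)+\ln(1-\eta)\ge0$. Together these are Eq. 9, which proves Theorem 1(b) for equal rates.

*Arbitrary rates, $\rho\ge3/4$.* Take $\lambda=\rho/(1-\rho)\ge3$. It is admissible because $(1-\rho)(1+\rho)^2<4\rho$.

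Let $\mathcal A$ denote the uniform average over $0<r<\rho$. We use twice the following fact. When $f>x$, the power mean $[\mathcal A(f(r)-x)^{-l}]^{-1/l}$ has derivative at most $-1$ in $x$. This follows by differentiating and applying Jensen's inequality.

In the coordinates $m=(A+B)/2$ and $d=(A-B)^2/4$,

$$\Psi=-\mathcal A\ln[(m-r)^2-d]+\ln[m^2-(1+\lambda)d].$$

Since $AB\ge1$, we have $0\le d\le m^2-1$. The points $(t,1/t)$ form the edge $d=m^2-1$, and we write $W(m)$ for the value of $\Psi$ there. The derivative $\partial_d\Psi$ has the sign of

$$(1-\rho)m^2-d-\big[\mathcal A\,((m-r)^2-d)^{-1}\big]^{-1},$$

which is nondecreasing in $d$ by the power mean fact. So $\Psi$ is largest at an endpoint:

$$\Psi\le\max\{2h(\rho/m),\,W(m)\}. \tag{11}$$

Write $W=Y+\ln(1+\lambda-\lambda m^2)$, where $Y(m)=-\mathcal A\ln(1+r^2-2rm)$. Let $m_1=\rho^{-1/2}$, which exceeds $m$ by admissibility. Then

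$$W''=Y''-(m_1-m)^{-2}-(m_1+m)^{-2},\qquad Y''=\mathcal A\Big(\frac{r+1/r}2-m\Big)^{-2}.$$

Direct integration and $\lambda\ge3$ give

$$Y''(1)=\tfrac43\lambda^2(1+\lambda)\ge4\lambda(1+\lambda)=(m_1-1)^{-2}+(m_1+1)^{-2}+2\lambda.$$

In particular $Y''(1)^{-1/2}\le m_1-1$. By the power mean fact,

$$Y''(m)^{-1/2}\le Y''(1)^{-1/2}-(m-1)\le Y''(1)^{-1/2}\,\frac{m_1-m}{m_1-1}.$$

Combining the last three displays gives

$$W''\ge2\lambda\ge\frac{2\rho}{m^2(m-\rho)}=\frac{d^2}{dm^2}\,2h(\rho/m).$$

At $m=1$, the functions $W$ and $2h(\rho/m)$ share the value $2h(\rho)$ and the slope $2+(2/\rho)\ln(1-\rho)$. Hence $W$ is convex and $W\ge2h(\rho/m)$. Equation 11 then yields

$$\Psi(A,B)\le W\Big(\frac{A+B}2\Big)\le\mathbb E\,W\Big(\frac{t+1/t}2\Big),$$

which is Eq. 9.

Thus $\Delta I<0$ forces $\rho_{\rm s}>\rho/(2-\rho)$. Part (c) then gives $S\ge\rho/(2-\rho)$, completing (b) and Eq. 4. Since $\rho^2\le\rho/(2-\rho)$, part (a) also holds in this range.

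*Arbitrary rates, $\rho\le3/4$.* Let $\varepsilon=0.55\rho^2$ and $\lambda=4\varepsilon/(1-\varepsilon)^2$. Then

$$1-\frac{\lambda(A-B)^2}{4AB}=\frac{(1-\varepsilon A/B)(1-\varepsilon B/A)}{(1-\varepsilon)^2},\qquad \frac\lambda{2+\lambda}=\frac{1.1\rho^2}{1+0.3025\rho^4}\ge\rho^2.$$

The first identity shows that $\lambda$ is admissible. It also shows that Eq. 9 is the sum of two instances, $a=\rho t$ and $a=\rho/t$, of the following inequality. For a random $a\in(0,1]$ with harmonic mean $a_0=1/\mathbb E(1/a)>0$,

$$\mathbb E[h(a)+\ln(1-0.55a^2)]\ge h(a_0)+\ln(1-0.55\,a_0\,\mathbb Ea). \tag{12}$$

To prove it, put $\kappa=0.55a_0/(1-0.55a_0^2)$ and $g(a)=h(a)+\ln(1-0.55a^2)+\kappa a$. Bound the last logarithm of Eq. 12 by its tangent at $\mathbb Ea=a_0$. It then suffices to show $\mathbb Eg(a)\ge g(a_0)$.

Expand $G(a)=ag(a)$ to first order about $a_0$, divide by $a$, and average. This gives

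$$\mathbb Eg(a)-g(a_0)=\mathbb E\,\frac1a\int_{a_0}^a(a-b)\,G''(b)\,db. \tag{13}$$

Differentiation gives

$$G''(b)=2\kappa+\frac1{1-b}-\frac{1.1b(3-0.55b^2)}{(1-0.55b^2)^2}=2\kappa+1-2.4b+\frac{b\,Q(b)}{(1-b)(1-0.55b^2)^2},$$

where, with all decimals exact,

$$\begin{aligned}Q(b)&=0.1+0.9b-3.135b^2+2.035b^3+1.0285b^4-0.726b^5\\&=(b-0.7)^2\,(0.229823+2.40768b+0.0121b^2-0.726b^3)\\&\qquad+0.041989\,(b-0.7)+0.01677903.\end{aligned}$$

The cubic factor exceeds $0.22$ on $[0,1]$, and $0.042^2<4\times0.22\times0.016$. So $Q>0$, and $G''(b)\ge2\kappa+1-2.4b$.

The kernel of the integral in Eq. 13 is a positive measure of mass $(a-a_0)^2/2$. Its centroid is $(2a_0+a)/3\le(2a_0+1)/3$. The integral is therefore at least this mass times

$$0.2-1.6a_0+2\kappa\ \ge\ 0.2-0.5a_0+0.605a_0^3.$$

This is positive, since $0.1+0.1+0.605a_0^3\ge0.54a_0$ by the inequality of arithmetic and geometric means. This proves Eq. 12 and hence (a). Parts (a) and (c) give $S\ge\rho^2$, which completes Theorem 1. ∎

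### Stimulus-dependent noise correlations

*A pair with exponent $5/2$.* Let $\varepsilon$ be small and $L$ large, and set $\pi=\varepsilon/2+\varepsilon^2$. Let $(p,q)=\delta(f_1,f_2)$, with the following four stimuli.

| $(f_1,f_2)$ | Probability |
|---|---|
| $(1+\varepsilon,\ \varepsilon^2)$ | $(1-\pi-\varepsilon^2/L^2)/2$ |
| $(1-\varepsilon,\ 3\varepsilon^2)$ | $(1-\pi-\varepsilon^2/L^2)/2$ |
| $(1/L,\ 1/L)$ | $\pi$ |
| $(\varepsilon^2L,\ L)$ | $\varepsilon^2/L^2$ |

At each stimulus take $c=\min(P_{10},P_{01})$, so that the word $11$ has probability $\delta f$ with $f=\min(f_1,f_2)$. Write ${\rm Ent}(g)=\langle g\ln(g/\bar g)\rangle$. As $\delta\to0$, we have $\min_\theta\rho_{\rm n}(\theta)\to\varepsilon/\sqrt{1+\varepsilon}$ and

$$\Delta I/\delta\to{\rm Ent}(f_1-f)+{\rm Ent}(f_2-f)+{\rm Ent}(f)-{\rm Ent}(f_1)-{\rm Ent}(f_2).$$

Next let $L\to\infty$. The fourth stimulus drops out of the means and of these entropies, though not of the second moments. The limit is ${\rm Ent}(f_1-f_2)-{\rm Ent}(f_1)$, taken over the first three stimuli.

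A variable equal to $0$ with probability $\pi$, and otherwise equally likely to be $M+d$ or $M-d$ with $M$ near 1, has

$${\rm Ent}=(1-\pi)\Big[\frac{d^2}{2M}+\frac{d^4}{12M^3}+O(d^6)-M\ln(1-\pi)\Big].$$

Here $(M,d)=(1-2\varepsilon^2,\varepsilon+\varepsilon^2)$ for $f_1-f_2$, and $(M,d)=(1,\varepsilon)$ for $f_1$. The limit of $\Delta I/\delta$ is therefore

$$(1-\pi)\big[\varepsilon^3+\tfrac32\varepsilon^4+2\varepsilon^2\ln(1-\pi)+O(\varepsilon^5)\big]=-\tfrac34\varepsilon^4+O(\varepsilon^5)<0.$$

In the same limit,

$$\frac C{\delta^2}=(3-2\pi)\varepsilon^4,\qquad \frac{V_1}{\delta^2}=\frac\varepsilon2+O(\varepsilon^2),\qquad \frac{V_2}{\delta^2}=\varepsilon^2+O(\varepsilon^4).$$

Thus $\rho_{\rm s}=3\sqrt2\,\varepsilon^{5/2}(1+O(\varepsilon))$. Choosing $\varepsilon=1.01\rho$, then $L$ large and $\delta$ small, proves Theorem 2(b).

For Theorem 2(a) we assume $\Delta I<0$, so that $\Omega>1$, and bound $\rho_{\rm s}$ from below. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

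*Large odds ratio.* Suppose $\Omega\ge2$. By Eq. 5, $(p-q)^2\le\sigma^2/\rho^2$. Concavity of the harmonic mean and Eq. 6 give $\langle\sigma^2\rangle\le\bar P_{11}\bar P_{00}\le2C$. Hence $V_1+V_2\le2C(1+\rho^{-2})$, and $\rho_{\rm s}\ge\rho^2/2$.

*Bounds for a single stimulus.* From now on $1<\Omega<2$, so that $C\le\bar P_{10}\bar P_{01}$ and $C\le\bar P_{11}\bar P_{00}/2$. Each $\bar P_{ij}$ differs by $C$ from the product of its marginals, and so lies within a factor 2 of that product. Put $\omega=\bar c/(\bar P_{10}\bar P_{01})$. By Eq. 5, both $\omega\bar P_{10}$ and $\omega\bar P_{01}$ lie in $[\rho^2,1]$.

Let $D(a,b)=a\ln(a/b)-a+b$. It satisfies $D(a,b)\ge(a-b)^2/(2\max(a,b))$. Define

$$\gamma(\theta)=\frac1\omega\sum_{ij}D\big(P_{ij}\pm c,\ P_{ij}(1\pm\bar c/\bar P_{ij})\big).$$

Then $\omega\langle\gamma\rangle=\Gamma<\bar c\ln\Omega\le\bar c(\Omega-1)=\omega C$, so

$$\langle\gamma\rangle\le C. \tag{14}$$

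Merge the words that have the same $r_2$. The log-sum inequality gives

$$\omega\gamma\gtrsim q\min(|\xi_1|,\xi_1^2)+(1-q)\min(|\xi_0|,\xi_0^2), \tag{15}$$

where, with $p_1=\bar P_{11}/\bar q$ and $p_0=\bar P_{10}/(1-\bar q)$,

$$|\xi_1|=\frac{\bar c\,\bar q\,|p-p_1|}{\bar P_{11}\bar P_{01}}\asymp\omega(1-\bar q)|p-p_1|,\qquad |\xi_0|=\frac{\bar c\,(1-\bar q)|p-p_0|}{\bar P_{10}\bar P_{00}}\asymp\omega\bar q\,|p-p_0|.$$

The word $01$ alone gives $\omega\gamma\ge(c-\omega\bar P_{10}P_{01})^2/(2P_{01})$. Distinguish whether or not $c\ge2\omega\bar P_{10}P_{01}$, and use $c^2\ge\rho^2P_{10}P_{01}$. At each stimulus we find

$$\rho^2P_{10}\le8\omega\gamma\qquad\text{or}\qquad\rho^2P_{10}\le4\omega^2\bar p^2q. \tag{16}$$

Equations 15 and 16 have mirror versions in which the neurons are exchanged. By exchanging the neurons, or flipping both responses, we may assume either $\bar q\le\frac12\le\bar p$ or $\bar q\le\bar p\le\frac12$.

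*Mean rates on opposite sides of $1/2$.* Here $\bar P_{10}\ge1/8$, so $\omega\le8$ and $|\xi_0|,|\xi_1|\lesssim1$. The law of total variance, conditioning on $r_2$, gives

$$\langle q(p-p_1)^2+(1-q)(p-p_0)^2\rangle=V_1-\frac{C^2}{\bar q(1-\bar q)}\ge(1-\rho_{\rm s}^2)V_1.$$

Equations 14 and 15 then yield $C\gtrsim\omega\bar q^2(1-\rho_{\rm s}^2)V_1$. The mirror version yields $C\gtrsim\omega(1-\bar p)^2(1-\rho_{\rm s}^2)V_2$. Multiply the two and use $\omega\bar q(1-\bar p)\ge\rho^2$. We get $\rho_{\rm s}\gtrsim\rho^2(1-\rho_{\rm s}^2)$, and hence $\rho_{\rm s}\gtrsim\rho^2$.

*Mean rates $\bar q\le\bar p\le1/2$.* Now $\rho^2\le\omega\bar q\le\omega\bar p\le4$. Let $q_1=\bar P_{11}/\bar p$, $x=p-p_1$ and $y=q-q_1$. Since $C\le\bar p(1-\bar p)\bar q(1-\bar q)$,

$$\bar p\le p_1\le\min(2\bar p,\tfrac34),\qquad \bar q\le q_1\le\min(2\bar q,\tfrac34),\qquad \langle xy\rangle=C+\frac{C^2}{\bar p\bar q}\le2C.$$

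Equation 15 and its mirror version give

$$\gamma\gtrsim q|x|\min(1,\omega|x|),\qquad\gamma\gtrsim p|y|\min(1,\omega|y|). \tag{17}$$

We bound three second moments in turn.

(i) *The cross term satisfies $\langle|xy|\rangle\lesssim C/\rho$.* By Eq. 14 and $\langle xy\rangle\le2C$, it is enough to show $\gamma\gtrsim\rho|xy|$ whenever $xy<0$. We treat $x>0>y$. The argument does not use $\bar q\le\bar p$, so the other case is its mirror image.

We have $p\ge\max(x,\bar p)$, $P_{10}\ge p/4$ and $\omega|y|\lesssim1$. So Eq. 17 gives $\gamma\gtrsim\omega py^2$.

Under the first alternative of Eq. 16, $\gamma\gtrsim\rho^2p/\omega$. Multiplying the two bounds gives $\gamma^2\gtrsim\rho^2p^2y^2\ge\rho^2x^2y^2$.

Under the second alternative, $\omega^2\bar pq\gtrsim\rho^2$. Moreover $\min(1,\omega x)\gtrsim\omega x\bar p/p$, so Eq. 17 gives $\gamma\gtrsim\omega qx^2\bar p/p$. Multiplying by $\gamma\gtrsim\omega py^2$ again gives $\gamma^2\gtrsim\rho^2x^2y^2$.

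(ii) *The first variance satisfies $V_1\lesssim C/\rho^3$.* If $q\ge\bar q/2$, then $\omega q\ge\rho^2/2$, and $|x|\le4q/\rho^2$ by Eq. 5. Equation 17 then gives $\gamma\gtrsim\rho^2x^2$. If $q<\bar q/2$, then $|x|\le2\bar q/\rho^2\le4|y|/\rho^2$. In both cases $x^2\lesssim(\gamma+|xy|)/\rho^2$. Averaging, with $V_1\le\langle x^2\rangle$ and (i), proves the bound.

(iii) *The second variance satisfies $V_2\lesssim C/\rho^2$.* By (i), it is enough to show $y^2\lesssim\gamma/\rho^2+|xy|/\rho$.

If $p\ge\bar p/2$, the mirror image of the first case of (ii) gives $\gamma\gtrsim\rho^2y^2$. If $p<\bar p/2$ and $|y|\le2\bar p/\rho$, then $y^2\le4|xy|/\rho$.

There remains the case $p<\bar p/2$ and $|y|>2\bar p/\rho$. Since $2\bar p/\rho\ge q_1$, we have $q\ge y>2\bar p/\rho$.

- If $\omega y\ge1$, Eqs. 17 and 5 give $\gamma\gtrsim py\ge\rho^2y^2$.
- If $\omega y<1$, then $\omega\bar q<\rho/2$. The second alternative of the mirrored Eq. 16 would give $P_{01}<p$, whereas $P_{01}\ge3q/4>p$. So the first alternative holds, and $\gamma\gtrsim\rho^2q/\omega\ge\rho^2y^2$.

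Combining (ii) and (iii) gives $\rho_{\rm s}^2=C^2/(V_1V_2)\gtrsim\rho^5$. If $\bar p=\bar q$, step (iii) applies to both neurons and gives $\rho_{\rm s}\gtrsim\rho^2$. This completes Theorem 2. ∎
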